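\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}

\title{\textbf{Polygon Shortening as p-Laplacian Diffusion: Convergence, Frequency Dominance and a Discrete Gage--Hamilton--Grayson Theorem}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Curve shortening contracts every embedded plane curve to a round point. Glickenstein and Liang asked whether some discrete version contracts every embedded polygon to a regular one. They proposed the $\beta$-polygon flow and proved that regular $N$-gons with $N\ge5$ are locally stable under it. We study this flow as a graph $p$-Laplacian diffusion and show that a limit shape is regular exactly when it lies in the lowest frequency of its own reweighted Laplacian. Three global results follow. For all $\beta>0$ and $N\geq5$, every convex polygon becomes regular. For $0<\beta\le2$, almost every plane polygon becomes regular. In dimension three or more, almost every polygon becomes regular for all $\beta>0$. Finally, we show that the null set cannot be removed: for $N\ge6$, every flow that averages neighbouring vertices with continuous weights leaves some embedded polygon that never becomes strictly convex. This settles the question for averaging flows with $N\ge 6$.
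\end{abstract}

\section{Introduction}

A closed plane curve that moves by its curvature shrinks to a point and becomes circular. Gage and Hamilton \cite{GH} proved this for convex curves, and Grayson \cite{Gr} for all embedded curves. Versions of the flow for polygons arise in shape analysis \cite{BSS} and in the control of robot formations \cite{SBF}. The best understood one is linear, and its typical limits are only affine images of regular polygons \cite{BSS,CG}. The flow by Menger curvature has been analyzed for quadrilaterals \cite{JL}. Glickenstein and Liang \cite{GL} state the resulting open question: is there a discrete curve shortening flow under which every embedded polygon contracts to a regular one?

As a candidate they introduced the $\beta$-polygon flow. They proved that every polygon shrinks to a point, that non-degenerate triangles become equilateral, and that polygons close to a regular $N$-gon become regular when $N\ge5$. Under a lower bound on the angles, they also obtained self-similar limits along subsequences. To our knowledge, the limit shape has not been determined for $N\ge5$, even for convex polygons.

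Our approach comes from graph learning. Shi, Shao, Guo, Zhao and Gao \cite{Shi} write a multi-channel $p$-Laplacian layer as a non-linear diffusion in which all channels share one reweighted graph. They then describe its long-time behavior by asking which graph frequency dominates. The $\beta$-polygon flow is a diffusion of this kind on a cycle, with the coordinates as channels. We borrow this viewpoint, though none of the theorems of \cite{Shi}, and measure frequency against the reweighted graph itself. Our contributions are the following.

\begin{itemize}
\item Every non-constant polygon has a unique limit shape. No angle bound or subsequence is needed (Theorem \ref{thm:conv}).
\item A limit shape is regular if and only if it is low-frequency dominant (Proposition \ref{prop:lfd}).
\item For every $\beta>0$, every convex polygon becomes regular. So does every space polygon with a convex projection (Theorem \ref{thm:convex}).
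\item Almost every polygon becomes regular, in the plane if $\beta\le2$ and in higher dimensions for every $\beta>0$ (Theorem \ref{thm:generic}).
\item For $N\ge6$, no averaging flow makes all embedded $N$-gons regular (Theorem \ref{thm:nogo}). In this class the answer to the question is therefore ``no'' as stated, and ``yes'' outside a closed null set.
\end{itemize}

Section \ref{sec:pre} introduces the flows and the results we quote. Section \ref{sec:theory} proves the five statements in the order listed. Section \ref{sec:ex} gives examples and describes what remains open, and Section \ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}

Throughout, $N\ge5$, $d\ge2$, $\beta>0$ and $p=\beta+2$. Indices are taken modulo $N$. Table \ref{tab} collects the notation.

\begin{table}[h]
\centering
\caption{Notation}\label{tab}
\begin{tabular}{ll}
\hline
Symbol & Meaning\\ \hline
$X=(X_j)\in(\R^d)^N$ & Polygon, with norm $\|X\|^2=\sum_j|X_j|^2$\\
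$\nabla X_j=X_{j+1}-X_j$ & Edge vector\\
$w_j=|\nabla X_j|^\beta$ & Edge weight\\
$L(X)$ & Weighted Laplacian, $y^\top L(X)y=\sum_jw_j(y_{j+1}-y_j)^2$\\
$0=\lambda_0\le\lambda_1\le\dots\le\lambda_{N-1}$ & Eigenvalues of $L(X)$\\
$S(X)=\sum_j|\nabla X_j|^p$ & $p$-Dirichlet energy\\
$\mu=4\sin^2(\pi/N)$ & Least positive eigenvalue of the unweighted cycle\\ \hline
\end{tabular}
\end{table}

\paragraph{Polygons and Polygon Flows.}
A plane polygon is \emph{embedded} if its edges are non-zero and form a simple closed curve. It is \emph{convex} if it also bounds a convex set, and \emph{strictly convex} if in addition no three vertices are collinear. A \emph{regular} polygon is a convex regular $N$-gon in some plane of $\R^d$. A solution $X(t)$ \emph{becomes regular} if, after centering and division by its norm, it converges to a regular polygon.

\begin{defn}[$\beta$-Polygon Flow \cite{GL}]
The $\beta$-polygon flow is
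\begin{equation}\label{eq:flow}
\dot X_j=|\nabla X_j|^\beta\nabla X_j-|\nabla X_{j-1}|^\beta\nabla X_{j-1},
\qquad\text{that is,}\qquad \dot X=-L(X)X .
\end{equation}
\end{defn}

This is the gradient flow of the $C^2$ function $S/p$. It preserves the centroid, so we may assume that $X$ is \emph{centered}, $\sum_jX_j=0$. Our negative result concerns a larger class, in which each vertex is pulled towards its two neighbours by weights that may depend on the whole polygon.

\begin{defn}[Averaging Flow]\label{def:avg}
An averaging flow is a system
\[
\dot X_j=a_j(X)(X_{j+1}-X_j)+b_j(X)(X_{j-1}-X_j)
\]
on the non-constant plane polygons, with these properties.
\begin{enumerate}
\item The weights are continuous and non-negative, and the right side is locally Lipschitz.
\item $a_j(X)>0$ if $X_{j+1}\ne X_j$, and $b_j(X)>0$ if $X_{j-1}\ne X_j$.
\item The direction of traversal is irrelevant: $b_j(X)=a_{-j}(X^*)$, where $X^*_j=X_{-j}$.
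\end{enumerate}
\end{defn}

The linear flow and all $\beta$-polygon flows belong to this class.

\paragraph{Frequency Dominance.}
In \cite{DG,Shi}, a dynamic is low-frequency dominant if its normalized state approaches the bottom of the spectrum of a fixed Laplacian. We remove the constant mode and use the Laplacian generated by the state.

\begin{defn}[Profile, LFD]
A \emph{profile} is a centered polygon $U$ with $\|U\|=1$ and $L(U)U=\lambda U$. Necessarily $\lambda=S(U)>0$. The profile is \emph{low-frequency dominant} (LFD) if $\lambda$ is the eigenvalue $\lambda_1$ of $L(U)$.
\end{defn}

Profiles are the shapes of the self-similar solutions of \eqref{eq:flow}.

\paragraph{Quoted Results.}
Besides the Perron--Frobenius theorem, we use three published results.
\begin{itemize}
\item[(K)] If a $C^1$ function is definable in an o-minimal structure, then every trajectory of its negative gradient that stays in a compact subset of its domain has finite length \cite{Ku}. The real field with the exponential function is o-minimal \cite{Wi}.
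\item[(M)] Let $\Phi$ be a $C^1$ diffeomorphism of a compact manifold. The points whose orbits converge to a fixed point at which $D\Phi$ has an eigenvalue of modulus greater than one form a null set \cite{Lee}.
\item[(C)] Every embedded plane polygon can be deformed, through embedded polygons, into a convex one \cite{CDR}. A further small deformation makes it strictly convex.
\end{itemize}

\section{Theoretical Analysis of the Polygon Flow}\label{sec:theory}

Once the weights are evaluated along a trajectory, all coordinates of the polygon solve the same linear system. We first record what this implies for triangle areas.

Call a matrix \emph{cooperative} if its off-diagonal entries are non-negative. A linear system with a continuous cooperative matrix preserves non-negative vectors, and their positive entries stay positive. While the matrix is irreducible, a non-zero non-negative vector becomes positive immediately.

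For an $N\times N$ matrix $M$, let $M^{[3]}$ act on $\Lambda^3\R^N$ by
\[
M^{[3]}(a\wedge b\wedge c)=Ma\wedge b\wedge c+a\wedge Mb\wedge c+a\wedge b\wedge Mc .
\]
We use the orthonormal basis $e_i\wedge e_j\wedge e_k$ with $i<j<k$. If $M$ is symmetric, then so is $M^{[3]}$, and its eigenvalues are the sums of three eigenvalues of $M$ with distinct indices. For a plane polygon with coordinate vectors $x,y$, the entries of $\mathbf 1\wedge x\wedge y$ are twice the signed areas of the triangles $X_iX_jX_k$. They are all positive exactly when the polygon is strictly convex and counterclockwise.

\begin{lem}[Triangle Areas]\label{lem:area}
Let $M$ be cooperative, with $M_{ij}=0$ unless $j\in\{i-1,i,i+1\}$. Then $M^{[3]}$ is cooperative, and it is irreducible if all $M_{i,i\pm1}$ are positive. Consequently:
\begin{enumerate}
\item[(a)] averaging flows preserve strict convexity together with its orientation;
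\item[(b)] if all edges of $X$ are non-zero, then $L(X)$ has $\lambda_2<\lambda_3$.
\end{enumerate}
\end{lem}

\begin{proof}
An off-diagonal entry of $M^{[3]}$ arises by moving one of three indices to an unoccupied neighbour. This either keeps the indices in increasing order or permutes them cyclically. A cyclic permutation of three objects is even, so the entry equals some $M_{i,i\pm1}$. Any two triples are joined by such moves, which gives irreducibility.

If $M(t)\mathbf 1=0$ and both $x$ and $y$ solve $\dot z=M(t)z$, then $A=\mathbf 1\wedge x\wedge y$ solves $\dot A=M(t)^{[3]}A$. This gives (a). For (b), the Perron--Frobenius theorem shows that the least eigenvalue $\lambda_0+\lambda_1+\lambda_2$ of $L(X)^{[3]}$ is simple. It is thus smaller than $\lambda_0+\lambda_1+\lambda_3$.
\end{proof}

\begin{rem}
This positivity is classical and goes back to Karlin and McGregor \cite{KM}. Preservation of convexity by the linear flow is proved in \cite{SBF}.
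\end{rem}

\subsection{Convergence Analysis}

\begin{thm}[Convergence of the Shape]\label{thm:conv}
Every non-zero centered solution of \eqref{eq:flow} exists for all $t\ge0$, and $X/\|X\|$ converges to a profile $U_\infty$. Moreover, $t^{1/\beta}X(t)\to(\beta S(U_\infty))^{-1/\beta}U_\infty$.
\end{thm}

\begin{proof}
Put $U=X/\|X\|$. By homogeneity,
\begin{equation}\label{eq:norm}
\frac{d}{dt}\|X\|^{-\beta}=\beta S(U).
\end{equation}
On the unit sphere $\mathbb S$ of centered polygons, $S$ lies between two positive constants. Hence the solution is global, never vanishes, and $\tau=\int_0^t\|X\|^\beta$ tends to infinity. In this time variable,
\begin{equation}\label{eq:normalized}
\frac{dU}{d\tau}=S(U)U-L(U)U .
\end{equation}
This is the gradient flow of $S(X)/(p\|X\|^p)$ on the non-zero centered polygons, started on $\mathbb S$. That function is definable in the real exponential field. By (K), $U$ converges, and its limit is an equilibrium of \eqref{eq:normalized}, that is, a profile. Integrating \eqref{eq:norm} gives the last claim.
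\end{proof}

It remains to decide which profile is reached.

\subsection{Energy Behavior of the Profiles}

\begin{prop}[LFD Profiles]\label{prop:lfd}
A profile is LFD if and only if it is a regular polygon.
\end{prop}

\begin{proof}
A regular polygon has equal weights, and its coordinates are first Fourier modes. So it is LFD.

Conversely, let $U$ be LFD, with weights $w_j$. For every $V\in\mathbb S$, the definition of $\lambda_1$ and H\"older's inequality give
\[
S(U)=\lambda_1\le\sum_jw_j|\nabla V_j|^2\le S(U)^{\beta/p}S(V)^{2/p}.
\]
Hence $U$ minimizes $S$ on $\mathbb S$. By the power mean inequality and the discrete Wirtinger inequality, every $V\in\mathbb S$ satisfies
\[
S(V)\ge N^{1-p/2}\Big(\sum_j|\nabla V_j|^2\Big)^{p/2}\ge N^{1-p/2}\mu^{p/2}.
\]
Regular polygons attain equality in both places, so $U$ does too. Since $p>2$, this means that $U$ is equilateral and that $U_j=a\cos(2\pi j/N)+b\sin(2\pi j/N)$ for some $a,b\in\R^d$. With $\varphi_j=(4j+2)\pi/N$,
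\[
\frac2\mu|\nabla U_j|^2=|a|^2+|b|^2+(|b|^2-|a|^2)\cos\varphi_j-2\langle a,b\rangle\sin\varphi_j .
\]
For $N\ge5$, the sequences $1$, $\cos\varphi_j$ and $\sin\varphi_j$ are linearly independent. Therefore $|a|=|b|$ and $a\perp b$.
\end{proof}

\begin{rem}
The eigenvalue $\lambda_1$ serves here as a certificate of global optimality. The same device underlies the duality between fastest mixing and maximum variance unfolding \cite{SBXD}.
\end{rem}

\subsection{Interaction of Convexity with the Energy Dynamic}

We now show that convexity forces the limit to be LFD. This is the polygonal form of the Gage--Hamilton theorem.

\begin{thm}[Convex Polygons]\label{thm:convex}
Let $\beta>0$. Suppose that some linear map $\R^d\to\R^2$ sends $X(0)$ to a convex polygon. Then the solution of \eqref{eq:flow} becomes regular.
\end{thm}

\begin{proof}
Let $u(\tau),v(\tau)\in\R^N$ be the two coordinates of the image of $U(\tau)$, ordered so that the initial image is counterclockwise. Put $A=\mathbf 1\wedge u\wedge v$. This vector is bounded. By \eqref{eq:normalized} and $L(U)\mathbf 1=0$,
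\[
\frac{dA}{d\tau}=K(\tau)A,\qquad K(\tau)=2S(U)I-L(U)^{[3]} .
\]
By Lemma \ref{lem:area}, $K(\tau)$ is symmetric and cooperative. It is irreducible for small $\tau$, because the initial edges are non-zero. Since $A(0)\ge0$ and $A(0)\ne0$, all entries of $A(\tau)$ are positive for every $\tau>0$.

By Theorem \ref{thm:conv}, $K(\tau)$ has a limit $K_\infty$. Its largest eigenvalue is
\[
\gamma=2\lambda-\lambda_1-\lambda_2,
\]
where $\lambda,\lambda_1,\lambda_2$ refer to $U_\infty$. Suppose that $U_\infty$ is not LFD. Then $\lambda$ is an eigenvalue larger than $\lambda_1$, so $\lambda\ge\lambda_2$ and $\gamma>0$.

Choose a non-zero $z\ge0$ with $K_\infty z=\gamma z$. For large $\tau$ we have $K(\tau)z\ge\frac\gamma2z$ entrywise. On the support of $z$ this follows from convergence, and elsewhere from cooperativity. Thus
\[
\frac{d}{d\tau}\langle z,A\rangle=\langle K(\tau)z,A\rangle\ge\frac\gamma2\langle z,A\rangle>0
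\]
for large $\tau$, which contradicts the boundedness of $A$. So $U_\infty$ is LFD, and Proposition \ref{prop:lfd} applies.
\end{proof}

\subsection{Dynamic of Generic Polygons}

For general initial data we show that the other profiles are unstable. Let $U$ be a profile, and let $\mathbf t_j$ be the unit direction of its $j$-th edge. Put $B_j=w_j(I+\beta\mathbf t_j\mathbf t_j^\top)$, with $B_j=0$ if the edge is zero. For centered $Y$ define
\[
H(Y)=\sum_j\langle B_j\nabla Y_j,\nabla Y_j\rangle-\lambda\|Y\|^2 .
\]
On $U^\perp$ this is the Hessian of $S/p$ along $\mathbb S$. The associated bilinear form satisfies $H(U,Y)=\beta\lambda\langle U,Y\rangle$, so projecting $Y$ onto $U^\perp$ does not increase $H(Y)$. We call $U$ a \emph{saddle} if $H(Y)<0$ for some centered $Y$. The linearization of \eqref{eq:normalized} at a saddle therefore has a positive eigenvalue.

\begin{prop}[Instability of Higher Frequencies]\label{prop:saddle}
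Suppose that $d\ge3$, or $N\le6$, or $\beta\le2$. Then every profile that is not LFD is a saddle.
\end{prop}

\begin{proof}
Let $U$ be a profile with $\lambda>\lambda_1$.

\emph{Step 1: reduction to the plane.}
Suppose that two edges vanish. They cut the cycle into two arcs. A centered $Y\ne0$ that is constant on each arc has $H(Y)=-\lambda\|Y\|^2<0$.

Suppose next that the vertices of $U$ do not span $\R^d$. Take a unit vector $n$ orthogonal to them and a centered unit eigenvector $y$ for $\lambda_1$. Then $Y_j=y_jn$ has $H(Y)=\lambda_1-\lambda<0$.

Every coordinate of $U$ solves the three-term recurrence $L(U)y=\lambda y$. Its solution space has dimension at most one if exactly one edge vanishes, and at most two if none does. So only one case remains: $d=2$, all edges are non-zero, and the two coordinates of $U$ form a basis of the $\lambda$-eigenspace. In particular, the proof is complete for $d\ge3$.

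\emph{Step 2: the edges turn at least twice.}
Put $P_j=w_j\nabla U_j$ and $q_j=\lambda/w_j$. The profile equation reads $P_{j-1}-P_j=\lambda U_j$. Taking differences,
\begin{equation}\label{eq:P}
P_{j+1}-2P_j+P_{j-1}=-q_jP_j .
\end{equation}
Hence $\det(P_j,P_{j+1})$ does not depend on $j$. It is non-zero, since otherwise all edges would be parallel. After a reflection it is positive. So each edge turns left from the previous one by an angle in $(0,\pi)$, and the total turning is $2\pi k$ with $k\ge1$. If $k=1$, then $U$ is convex, and Theorem \ref{thm:convex} applied to the self-similar solution shows that $U$ is regular, hence LFD. Thus $k\ge2$.

\emph{Step 3: the case $N\le6$.}
The eigenvalue $\lambda$ is double and exceeds $\lambda_1$. By Lemma \ref{lem:area}(b), $\lambda\ge\lambda_4$. Consider the eight-dimensional space of plane polygons whose coordinates are combinations of eigenvectors for $\lambda_1,\dots,\lambda_4$. The $N$ conditions $\langle\mathbf t_j,\nabla Y_j\rangle=0$ define a subspace of dimension at least $8-N\ge2$. On it,
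\[
H(Y)=\langle Y,(L(U)-\lambda)Y\rangle\le0 .
\]
Equality forces $Y_j=GU_j$ for a $2\times2$ matrix $G$ with $\langle\mathbf t_j,G\mathbf t_j\rangle=0$ for all $j$. If the edges were parallel to only two lines, any two consecutive turns would add up to $\pi$, and $4$ would divide $N$. So there are three pairwise non-parallel edges, and $G$ is skew. Equality thus holds on at most a line, and $U$ is a saddle.

From now on $N\ge7$ and $\beta\le2$. Put $s=\beta/(\beta+1)\le2/3$. Relabel so that $|P_0|$ is maximal. Since $w_j=|P_j|^s$, we have $q_0=\min_jq_j$.

\emph{Step 4: if $q_0>3\mu/2$, then $U$ is a saddle.}
Identify $\R^2$ with $\mathbb C$ and consider the real quadratic form
\[
D(R)=\|\nabla R\|^2-\lambda\sum_j\langle B_j^{-1}R_j,R_j\rangle,\qquad R\in\mathbb C^N .
\]
Since $B_j^{-1}=w_j^{-1}(I-s\mathbf t_j\mathbf t_j^\top)$,
\[
D(R)+D(iR)=2\|\nabla R\|^2-(2-s)\sum_jq_j|R_j|^2 .
\]
Let $W$ be the complex span of the sequences $1$ and $e^{\pm2\pi ij/N}$. It has real dimension six, and $\|\nabla R\|^2\le\mu\|R\|^2$ on it. As $(2-s)q_0>2\mu$, we get $D(R)+D(iR)<0$ for all non-zero $R\in W$. A real subspace $W'\subset W$ on which $D\ge0$ therefore satisfies $W'\cap iW'=0$, and has dimension at most three. So $D$ is negative definite on some three-dimensional subspace.

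In that subspace choose $R\ne0$ satisfying the two real conditions $\sum_jB_j^{-1}R_j=0$. There is then a centered $Y$ with $\nabla Y_j=B_j^{-1}R_j$. Put $\alpha=\sum_j\langle B_j^{-1}R_j,R_j\rangle>0$. Summation by parts and $D(R)<0$ give
\[
\alpha=\sum_j\langle R_j,\nabla Y_j\rangle\le\|\nabla R\|\,\|Y\|<\sqrt{\lambda\alpha}\,\|Y\| .
\]
Hence $H(Y)=\alpha-\lambda\|Y\|^2<0$.

\emph{Step 5: the case $q_0\le3\mu/2$ does not occur.}
Suppose that it does. Write $q_0=4\sin^2(\omega/2)$ with $0<\omega<\pi$, so that
\begin{equation}\label{eq:omega}
\sin(\omega/2)\le\sqrt{3/2}\,\sin(\pi/N).
\end{equation}
Put $c=\cos(\omega/2)$ and $T=N\omega/2$. By \eqref{eq:omega}, $c>0.847$ if $N=7$, and $c>0.883$ if $N\ge8$. The function $\theta\mapsto\arcsin(\sqrt{3/2}\sin\theta)$ is convex on $[0,\pi/7]$ and vanishes at $0$. Hence
\[
T\le7\arcsin\big(\sqrt{3/2}\sin(\pi/7)\big)<5\pi/4,
\]
where the last inequality is $\sqrt{3/2}\sin(\pi/7)<0.5315<\sin(5\pi/28)$.

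Define
\[
\rho_j=\frac{|P_j|}{|P_0|},\qquad x_j=\frac{\langle P_j,P_0\rangle}{|P_0|^2},\qquad g_j=(\rho_j^{-s}-1)x_j .
\]
Then $x_0=1$, $g_0=0$ and $|x_j|\le\rho_j\le1$. By \eqref{eq:P} and $s\le2/3$,
\begin{equation}\label{eq:x}
x_{j+1}-2x_j\cos\omega+x_{j-1}=-q_0g_j,\qquad |g_j|\le\rho_j^{1/3}-\rho_j\le\frac2{3\sqrt3}.
\end{equation}

Let $\xi(t)$ be the continuous $N$-periodic function that equals $x_j$ at $t=j$ and solves $\xi''+\omega^2\xi=0$ between integers. Put $Z=\xi-i\xi'/\omega$. Between integers, $Z'=i\omega Z$. By \eqref{eq:x}, $Z$ jumps by $2i\tan(\omega/2)g_j$ at $t=j$. Fill the jumps with vertical segments and let $t$ run from $-N/2$ to $N/2$. This gives a closed curve. If $N$ is even, we start and end it at the midpoint of the jump at $\pm N/2$.

The quantity $\operatorname{Re}(e^{-i\omega t}Z)$ equals $1$ at $t=0$ and is constant between integers. It changes by $2\tan(\omega/2)g_j\sin j\omega$ across $t=j$. Along the whole curve, therefore,
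\begin{equation}\label{eq:half}
\operatorname{Re}(e^{-i\omega t}Z)\ge1-\frac{2\sigma}{3\sqrt3},\qquad
\sigma=2\tan(\omega/2)\sum_{1\le j\le N/2}|\sin j\omega|,
\end{equation}
where the last term of the sum is halved if $N$ is even.

To bound $\sigma$, use the telescoping identity
\[
2\tan(\omega/2)\sum_{j=1}^m\sin j\omega=1-\frac{\cos((m+\frac12)\omega)}{c}\le1+\frac1c .
\]
If $T\le\pi$, all the sines in \eqref{eq:half} are non-negative, and $\sigma\le1+1/c<2.2$. If $T>\pi$, then $\cos T<-0.707$. The positive sines contribute at most $1+1/c$ to $\sigma$. Without absolute values, the expression for $\sigma$ equals $1-(\cos T)/c$ for odd $N$ and $1-\cos T$ for even $N$. Since $\sigma$ is twice the positive part minus this signed total,
\[
\sigma\le1+\frac{2+\cos T}{c}<2.53\quad(N=7),\qquad
\sigma\le1+\frac2c+\cos T<2.56\quad(N\ge8).
\]
In all cases $\sigma<3\sqrt3/2$. By \eqref{eq:half}, $e^{-i\omega t}Z$ stays in the open right half-plane. So the curve avoids the origin, and its argument increases by less than $2T+\pi<4\pi$.

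On the other hand, Step 2 shows that $(x_j)$ changes sign at least four times per period. So $\xi$ has at least four zeros per period. The curve meets the imaginary axis only at zeros of $\xi$. It has no jump there, because $x_j=0$ implies $g_j=0$. Hence every crossing of that axis is counterclockwise, and the argument increases by at least $4\pi$. This contradiction completes the proof.
\end{proof}

\begin{rem}
The use of a spare dimension in Step 1 is the rank-deficiency argument of Burer and Monteiro \cite{BM}. Pairing $R$ with $iR$ in Step 4 is modelled on complexified second variations, as in \cite{MM}. Step 5 is a Pr\"ufer angle estimate.
\end{rem}

\begin{thm}[Almost Every Polygon]\label{thm:generic}
Suppose that $d\ge3$, or $N\le6$, or $\beta\le2$. Then the initial polygons that become regular under \eqref{eq:flow} form an open set whose complement in $(\R^d)^N$ has Lebesgue measure zero.
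\end{thm}

\begin{proof}
The time-one map of \eqref{eq:normalized} is a $C^1$ diffeomorphism of $\mathbb S$. By Theorem \ref{thm:conv} and Propositions \ref{prop:lfd} and \ref{prop:saddle}, each orbit converges to a regular polygon or to a saddle. By (M), the second alternative holds only on a null set. Scaling and translation give the same conclusion in $(\R^d)^N$.

A solution that becomes regular has a strictly convex projection at some finite time. So do all solutions with nearby initial data, and these become regular by Theorem \ref{thm:convex}.
\end{proof}

\subsection{Obstruction for General Non-Linear Diffusion}

One might hope that better weights would remove all embedded polygons from the exceptional set. We show that this is impossible, because an averaging flow can turn a thin embedded polygon inside out.

\begin{thm}[No Exact Grayson Theorem]\label{thm:nogo}
Let $N\ge6$. For every averaging flow there is an embedded $N$-gon that never becomes strictly convex. In particular, it does not become regular.
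\end{thm}

\begin{proof}
Put $m=\lfloor N/2\rfloor\ge3$ and $n=\lceil N/2\rceil-1$. Call $y\in\R^N$ \emph{even} if $y_{-j}=y_j$, and \emph{odd} if $y_{-j}=-y_j$.

\emph{Step 1: a folded segment unfolds.}
A polygon $(x,0)$ with $x$ even keeps this form, by uniqueness and property 3 of Definition \ref{def:avg}. Its gaps $r_j=x_{j+1}-x_j$, $0\le j<m$, satisfy
\[
\dot r_j=a_{j+1}r_{j+1}+b_jr_{j-1}-h_jr_j .
\]
Here the $h_j$ are continuous, and the terms with $r_{-1}$ and $r_m$ are omitted. Start from $x_0=x_1=x_2=0$ and $x_j=j$ for $3\le j\le m$, and fix a time $t_1>0$ up to which the solution exists. The system is cooperative, so all gaps stay non-negative, and those with $j\ge2$ stay positive. The source $a_2r_2>0$ makes $r_1$ positive, and then $a_1r_1>0$ makes $r_0$ positive. Thus
\begin{equation}\label{eq:mono}
x_0(t_1)<x_1(t_1)<\dots<x_m(t_1).
\end{equation}
By continuity, \eqref{eq:mono} still holds if the first three initial values are changed to $2\delta,\delta,0$ with $\delta>0$ small. Fix this new solution $x(t)$.

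\emph{Step 2: transverse displacements.}
Let $\Psi$ be the solution operator, from time $0$ to $t_1$, of
\[
\dot y_j=a_j(y_{j+1}-y_j)+b_j(y_{j-1}-y_j),
\]
with weights evaluated along $(x(t),0)$. There $b_j=a_{-j}$, so $\Psi$ preserves even vectors and odd vectors. For an odd vector, $y_0=0$ and $y_{n+1}$ equals $0$ or $-y_n$. Hence $y_1,\dots,y_n$ solve a cooperative system. Starting from $o=e_1-e_{-1}$, these entries stay non-negative and the first stays positive. By \eqref{eq:mono}, $b_2,\dots,b_n$ are positive near time $t_1$. Therefore
\begin{equation}\label{eq:odd}
(\Psi o)_j>0\qquad(1\le j\le n).
\end{equation}

\emph{Step 3: the orientation reverses.}
Let $y$ be the even vector with $y_j=j$ for $0\le j\le m$, and put $o'=\sum_{j=2}^n(e_j-e_{-j})$. For $\varepsilon>0$ consider
\[
X^\varepsilon=\big(x(0)-\varepsilon o',\ \varepsilon(y-\tfrac12o)\big).
\]
Dividing the second coordinate by $\varepsilon$ affects neither embeddedness nor orientation, and we do so in the next two paragraphs.

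The arc through the points $(x_j(0),j)$, $0\le j\le m$, is a graph over the vertical axis, and is straight between heights $0$ and $2$. The chain of vertices $0,1,\dots,m$ of $X^\varepsilon$ is a graph on the left of this arc. The chain $0,-1,\dots,-m$ is a graph on its right. They meet only at vertex $0$ and, for even $N$, at vertex $m$. For odd $N$, a horizontal edge joins their upper ends. So $X^\varepsilon$ is embedded and clockwise.

As $\varepsilon\to0$, the weights along the solution from $X^\varepsilon$ converge uniformly on $[0,t_1]$ to those of Step 2. The rescaled polygon at time $t_1$ therefore tends to
\[
\big(x(t_1),\ \Psi y-\tfrac12\Psi o\big).
\]
By \eqref{eq:mono}, both chains of this polygon are graphs over the horizontal axis. By \eqref{eq:odd}, the chain $0,1,\dots,m$ lies strictly below the other, except at shared endpoints. So this polygon is embedded and counterclockwise. That is an open condition. For small $\varepsilon$, the clockwise embedded polygon $X^\varepsilon$ thus evolves into a counterclockwise embedded polygon.

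\emph{Step 4: connectedness.}
Let $\mathcal O_+$ and $\mathcal O_-$ be the sets of polygons whose solutions are at some time strictly convex and, respectively, counterclockwise or clockwise. They are open, and they are disjoint by Lemma \ref{lem:area}(a). Suppose that they cover all embedded polygons. By (C), every counterclockwise embedded polygon then lies in $\mathcal O_+$, and every clockwise one in $\mathcal O_-$. Step 3 now puts $X^\varepsilon$ in both sets, a contradiction.
\end{proof}

\section{Examples and Limitations}\label{sec:ex}

\subsection{Exact Examples}

\paragraph{Star polygons.}
For $1\le k<N$, the polygon $U_j=N^{-1/2}e^{2\pi ikj/N}$ has equal weights and is a profile. It is LFD only for $k=1$ and $k=N-1$. So the exceptional set in Theorem \ref{thm:generic} is never empty.

\paragraph{Embedded profiles.}
By the determinant identity following \eqref{eq:P}, an embedded plane profile turns the same way at every vertex, so it is convex. By Theorem \ref{thm:convex} it is regular. This parallels the theorem of Abresch and Langer \cite{AL} that the circle is the only embedded closed self-shrinking curve.

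\paragraph{Excluded parameters.}
For $\beta=0$, every affine image of a regular polygon shrinks self-similarly. For $N=4$ and any $\beta$, so does every rhombus. Theorem \ref{thm:convex} fails in both cases.

\subsection{Limitations and Future Studies}

We have not proved Theorem \ref{thm:generic} when $d=2$, $N\ge7$ and $\beta>2$ hold together. Steps 1 and 2 of Proposition \ref{prop:saddle} remain valid there, so the missing statement is that locally convex profiles with total turning at least $4\pi$ are saddles.

The question of \cite{GL} does not prescribe a class of flows, and Theorem \ref{thm:nogo} is limited to Definition \ref{def:avg}. It does not cover weights that blow up on short edges, or rules that stop a vertex before a collision. We also do not know whether every embedded pentagon becomes regular under \eqref{eq:flow}.

\section{Concluding Remarks}\label{sec:end}

Under the $\beta$-polygon flow, a limit shape is regular exactly when it occupies the lowest frequency of the graph that it generates. Convex polygons always reach this frequency, because their triangle areas solve a cooperative linear system. In the range of Theorem \ref{thm:generic}, almost all polygons reach it, because the other profiles are unstable. For $0<\beta\le2$ and every $N\ge5$, the flow therefore satisfies the Gage--Hamilton theorem in full, and the conclusion of Grayson's theorem outside a closed null set. For $N\ge6$, no averaging flow can dispense with an exceptional set.

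\end{document}
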